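# The Round Complexity of Black-Box Stochastic $k$-PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Given i.i.d. random $d\times d$ matrices with mean $\Sigma$, deflation finds $k$ principal components of $\Sigma$ through $k$ successive calls to a top-eigenvector oracle. Düngler and Sanyal (2025) showed that this loses neither accuracy nor differential privacy, but every round needs fresh samples. We ask whether $k$ rounds are necessary. Their oracle accepts matrix-valued samples, so a reduction may first lift each sample to another dimension $D$. We determine the resulting trade-off. Lifts of dimension $\binom db$ give a lossless private reduction with $\lceil k/b\rceil$ calls. Conversely, for fixed $k$ and oracle accuracy, lifts of dimension $o(d^{b+1})$ require $\lceil k/b\rceil$ rounds, even with exponentially many parallel calls. In particular, deflation is exactly optimal until $D$ is of order $d^2$. The bounds match within a constant factor for $k$ up to a constant fraction of $d$. The lower bound rests on a new matrix concentration inequality: the top eigenvalue of a sum of independent positive semidefinite matrices with small mean is nearly attained by a few summands.

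## 1 Introduction

Principal component analysis (PCA) seeks a $k$-dimensional subspace that retains as much of the energy of a covariance matrix $\Sigma$ as possible. Under constraints such as robustness or differential privacy (DP), the case $k=1$ tends to be solved first, as in Liu et al. (2022). Larger $k$ is then handled by *deflation*, which finds one direction, projects it away, and repeats.

Jambulapati et al. (2024) proved that deflation is lossless. If every call captures a $1-\zeta^2$ fraction of the top eigenvalue, the output captures a $1-\zeta^2$ fraction of the optimal energy. Düngler and Sanyal (2025) extended this to a *stochastic ePCA oracle*, which sees only random matrices with mean $\Sigma$, and derived a private $k$-PCA algorithm. Its $k$ rounds use $k$ disjoint batches, which makes its dependence on $k$ suboptimal. They later removed this loss with an algorithm that does not use the oracle (Düngler and Sanyal, 2026).

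Could a better reduction to the same oracle use fewer rounds? Matrix-valued samples allow much more than projection.

**Example 1 (Two directions in one call).** Replace each symmetric sample $A_i$ by the operator $X\mapsto A_iX+XA_i$ on antisymmetric $d\times d$ matrices. The new samples are i.i.d. and have dimension $\binom d2$. Their mean has eigenvalues $\lambda_j+\lambda_l$ for $j<l$, where the $\lambda_j$ are the eigenvalues of $\Sigma$. Its top eigenvector encodes the best *two*-dimensional subspace.

**Our Contributions.** *We determine how many rounds a black-box reduction from stochastic $k$-PCA to 1-PCA needs, as a function of the dimension in which it calls the oracle.*

1. In dimension $\binom db$, one call yields $b$ directions, with no loss in expected energy or in privacy (Theorem 1).
2. In dimension $o(d^{b+1})$, an entire round of parallel calls yields at most $b$ directions. For $Rb\le k$, the best energy fraction after $R$ rounds is $(1-\zeta^2)Rb/k+o(1)$ (Theorem 2).
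3. We prove a tail bound, with leading constant one, that compares a random matrix sum with its short subsums (Theorem 3).

To our knowledge, these are the first lossless reduction with fewer than $k$ calls and the first round lower bound for this oracle.

Section 2 sets up the model and Section 3 states the results. Section 4 presents the technical tools, Section 5 discusses related work and open problems, and Section 6 concludes. Full proofs are in the appendix.

## 2 Problem formulation

Let $\mathbb S^d$ be the space of real symmetric $d\times d$ matrices, with inner product $\langle A,B\rangle=\operatorname{Tr}(AB)$ and operator norm $\|\cdot\|_2$. The samples $A_i\in\mathbb S^d$ are i.i.d. Their mean $\Sigma$ is positive semidefinite (PSD), with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The energy of a matrix $U\in\mathbb R^{d\times k}$ with orthonormal columns is $\langle UU^\top,\Sigma\rangle$, and its maximum is $\|\Sigma\|_{(k)}=\lambda_1+\dots+\lambda_k$.

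An algorithm is $(\varepsilon,\delta)$-DP if replacing one sample raises the probability of any event from $p$ to at most $e^\varepsilon p+\delta$. Logarithms are natural, and $C,c,c_0$ denote positive absolute constants.

No finite batch suffices for all distributions, so we fix a class on which oracles must be accurate.

**Assumption A.** The law of $A$ satisfies $0\preceq A\preceq 2\,\mathbb E[A]$ almost surely.

Our hard instances lie in this well-behaved class. Our upper bound applies to any class for which the oracle's answers are accurate.

**Definition 1 (Stochastic ePCA oracle, after Düngler and Sanyal, 2025).** A *$(\zeta,\beta)$-oracle* receives $m(D)$ i.i.d. samples from a law on $\mathbb S^D$ that satisfies Assumption A and has mean $M$. With probability at least $1-\beta$, it returns a unit vector $u$ with
$$u^\top Mu\ge(1-\zeta^2)\lambda_{\max}(M).$$
The oracle may be told the number of the current round. It is *stationary* if it ignores this number.

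Round dependence already occurs in Düngler and Sanyal (2025), whose learning rates change between deflation steps.

**Definition 2 (Lift).** A *lift of dimension $D$* is a map $A\mapsto B+\Phi(A)$ from $\mathbb S^d$ to $\mathbb S^D$, where $B\succeq0$ and $\Phi$ is linear and *positive*, meaning that $A\succeq0$ implies $\Phi(A)\succeq0$.

Lifts preserve Assumption A and map neighboring datasets to neighboring datasets. A deflation call with projector $P$ is the lift $A\mapsto Y^\top AY$, where the columns of $Y$ form an orthonormal basis of $\operatorname{Im}(P)$. Preconditioners, partial traces and Example 1 are also lifts.

*Remark.* Lifts are the only per-sample maps that preserve the form of the problem. Suppose $g$ maps PSD matrices to PSD matrices and $\mathbb E[g(A)]$ depends only on $\mathbb E[A]$. Comparing two-point laws with point masses shows that $g$ is affine. Then $B=g(0)\succeq0$, and $\Phi(A)=\lim_{t\to\infty}g(tA)/t\succeq0$ for $A\succeq 0$.

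**Definition 3 (Black-box reduction).** A *reduction* $\mathcal R$ with budgets $(D_1,\dots,D_R;Q)$ runs for $R\ge1$ rounds and makes at most $Q$ calls in total. In round $r$, it chooses lifts of dimension at most $D_r$, using its coins and the answers from earlier rounds. Each lift is applied to every sample of a batch not used in earlier rounds, and the result is passed to the oracle. Finally, $\mathcal R$ outputs $U\in\mathbb R^{d\times k}$ with orthonormal columns. It has no other access to the data, and it respects its budgets whatever answers it receives.

The *value* of $\mathcal R$ with oracle $O$ is
$$\operatorname{val}(\mathcal R,O)=\inf\ \frac{\mathbb E\langle UU^\top,\Sigma\rangle}{\|\Sigma\|_{(k)}},$$
where the infimum is over laws satisfying Assumption A with $\Sigma\ne0$. We call $\mathcal R$ *lossless* at accuracy $\zeta$ if $\operatorname{val}(\mathcal R,O)\ge(1-Q\beta)(1-\zeta^2)$ for every $\beta$ and every $(\zeta,\beta)$-oracle $O$. Deflation is lossless with $R=Q=k$ and $D_r\le d$.

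## 3 Main Results

### 3.1 Our Algorithm

For $A\in\mathbb S^p$, the *additive compound* $A^{[b]}$ is the restriction of
$$A\otimes I\otimes\dots\otimes I+\dots+I\otimes\dots\otimes I\otimes A$$
to the antisymmetric tensors in $(\mathbb R^p)^{\otimes b}$, a space of dimension $\binom pb$. Algorithm 1 calls the oracle on compounds and rounds each answer to $b$ orthonormal vectors. The rounding does not use the data.

> **Algorithm 1: CompoundDeflation**
>
> **Input:** samples, rank $k$, block size $b$, number of rounds $R$, oracle $O$.
>
> 1. Start with an empty $U$. For at most $R$ rounds, while $U$ has $t<k$ columns:
>    - Set $b'=\min\{b,k-t\}$. Let $Y$ be an orthonormal basis of $\operatorname{span}(U)^\perp$.
>    - Call $O$ on the matrices $(Y^\top A_iY)^{[b']}$ from a fresh batch, and receive $\psi$.
>    - Define $\Gamma\in\mathbb S^{d-t}$ by $\langle\Gamma,S\rangle=\psi^\top S^{[b']}\psi$ for all $S\in\mathbb S^{d-t}$. Diagonalize $\Gamma=\sum_i\gamma_ix_ix_i^\top$.
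>    - Partition $[0,b')$ into consecutive half-open intervals $I_i$ of lengths $\gamma_i$, and draw $\xi\sim\mathrm{Unif}[0,1)$. Append $Yx_i$ to $U$ whenever $I_i$ meets $\xi+\mathbb Z$.
> 2. Complete $U$ arbitrarily to $k$ orthonormal columns and return it.

For $b=1$, this is ordinary deflation.

### 3.2 Upper Bound

**Theorem 1.** *Let $1\le b\le\min\{k,d/2\}$. Algorithm 1 makes one call per round, in dimension at most $\binom db$, and has the following properties.*

***Privacy:*** *If $O$ is $(\varepsilon,\delta)$-DP, then so is the algorithm.*

***Utility:*** *If $O$ is a $(\zeta,\beta)$-oracle, the value is at least $(1-\beta)(1-\zeta^2)\min\{1,Rb/k\}$.*

*Remark.* The proof is in Appendix B. With $R=\lceil k/b\rceil$ the reduction is lossless, and with $b=k$ a single call suffices. The guarantee is in expectation because of the rounding. For $R=\lceil k/b\rceil$, Markov's inequality bounds the relative energy loss by $100(\zeta^2+\beta)$ with probability $0.99$.

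### 3.3 Lower Bounds

Our main result matches Theorem 1 after every number of rounds $R\le k/b$, including the factor $1-\zeta^2$.

**Theorem 2 (Main Theorem).** *There is an absolute constant $c>0$ such that the following holds. Let $0<\alpha\le\zeta^2<1$ and $L=c\,\alpha^4d$. Suppose that $k\log(ed/k)\le L$ and $1\le Q\le e^L$. Let $b_1,\dots,b_R\ge0$ be integers with sum at most $k$, and suppose that*
$$D_r\le\Big(\frac{L}{b_r+1}\Big)^{b_r+1}\qquad\text{for all }r.\tag{1}$$
*Then for all $\varepsilon,\delta\in(0,1)$ and $0<\beta\le\alpha/(8Q)$, there is an $(\varepsilon,\delta)$-DP $(\zeta,\beta)$-oracle $O$ such that every reduction with budgets $(D_1,\dots,D_R;Q)$ satisfies*
$$\operatorname{val}(\mathcal R,O)\le(1-\zeta^2)\,\frac{b_1+\dots+b_R}{k}+\alpha .$$
*If $Q\log(k+1)\le L$, the oracle can be taken to be stationary.*

*Remark.* The proof is in Appendix D. The hard means are spiked covariances $\sigma^2I+ZZ^\top$ with $\lambda_k-\lambda_{k+1}=1$, so the difficulty does not come from a small gap at rank $k$. The oracle is private on all inputs and accurate on every law satisfying Assumption A. Its batch size is polynomial in $D$, $k$, $1/\alpha$, $1/\varepsilon$ and $\log(1/(\beta\delta))$.

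**Corollary 1 (Round complexity).** *Fix $\zeta\in(0,1)$. Let $R^*$ be the least number of rounds of a lossless reduction that makes at most $e^{c'd}$ calls, all of dimension at most $D$.*

1. *Fix $1\le b\le k$. There is $c'=c'(k,\zeta)>0$ such that, for all large $d$,*
$$\binom db\le D\le c'd^{\,b+1}\quad\Longrightarrow\quad R^*=\lceil k/b\rceil .$$
2. *There is $c'=c'(\zeta)>0$ such that, for all $k\le c'd$ and $D\ge d$,*
$$\frac{k}{6b}\le R^*\le\Big\lceil\frac kb\Big\rceil,\qquad\text{where } b=\max\Big\{j\le k:\binom dj\le D\Big\}.$$

For fixed $k$, the round complexity is therefore a staircase in $D$ whose steps occur only at integer powers of $d$. Dimension $d^{1.99}$ does not save a single round, while dimension $d^2/2$ reduces the count to $\lceil k/2\rceil$.

**Corollary 2 (Total dimension).** *Let $\alpha,\zeta,L,k,Q$ be as in Theorem 2. Suppose a reduction has value at least $\varphi\in(\alpha,1]$ with every private $(\zeta,\alpha/(8Q))$-oracle. Then*
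$$D_1+\dots+D_R\ge c\,\alpha^4(\varphi-\alpha)\,dk .$$

**Cost of fresh batches.** Suppose a call is charged a batch of size proportional to its dimension, as in the guarantee of DP-PCA for Gaussian data (Liu et al., 2022). Corollary 2 says that every black-box reduction with constant value is charged $\Omega(dk)$ samples, even if all calls in a round share one batch. Deflation already attains this order. In this cost model, no choice of reduction avoids the $k$-fold sample splitting of Düngler and Sanyal (2025). In particular, Algorithm 1 saves rounds but not samples.

## 4 Technical Results

To prove Theorem 2, we build an oracle that ignores all but $b$ of the spikes it has not yet revealed. We must show that ignoring them barely changes the top eigenvalue, whichever lift is used. The matrix Chernoff inequality (Tropp, 2012) gives a bound of order $\|\sum_j\mathbb EX_j\|_2+\max_j\|X_j\|_2\log D$ for a sum of independent PSD matrices. This is too coarse, since the oracle may lose only a factor of $1-\zeta^2$. We use the following inequality instead.

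**Theorem 3 (Few summands suffice).** *Let $B\in\mathbb S^D$, and let $X_1,\dots,X_q\in\mathbb S^D$ be independent, finitely supported and PSD. Assume that $\sum_jX_j\preceq I$ almost surely and $\sum_j\mathbb EX_j\preceq\mu I$, where $0<\mu\le1$. Let $s\ge1$ be an integer, and suppose that almost surely*
$$\lambda_{\max}\Big(B+\sum_{j\in S}X_j\Big)\le z\qquad\text{for all }S\subseteq[q]\text{ with }|S|<s .$$
*Then for all $t>0$,*
$$\Pr\Big[\lambda_{\max}\Big(B+\sum_{j=1}^qX_j\Big)\ge z+3\sqrt\mu+t\Big]\le D\Big(\frac{\mu}{t^2}\Big)^{s}.$$

The proof regards the random matrix as one operator on vector-valued functions of the randomness. In the Efron–Stein decomposition, this operator is block tridiagonal with off-diagonal blocks of norm at most $\sqrt\mu$. Its first $s$ diagonal blocks are at most $z+\mu$. Eigenvectors with larger eigenvalues therefore decay geometrically across these $s$ levels.

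Applying Theorem 3 on dyadic scales gives a statement about arbitrary positive maps.

**Theorem 4 (Saturation).** *Let $B\in\mathbb S^D$, and let $\Phi:\mathbb S^p\to\mathbb S^D$ be linear and positive with $\Phi(I)\preceq I$. Put $f(t)=\mathbb E\,\lambda_{\max}(B+\Phi(P_t))$, where $P_t$ is a uniformly random projector of rank $t$. For integers $0\le b<K\le p/4$,*
$$f(K)\le f(b)+C\sqrt{\frac{(b+1)\,D^{1/(b+1)}}{p}}+C\sqrt{\frac{K\log(ep/K)}{p}} .$$

*Remark.* Both theorems are proved in Appendix C. The exponent $1/(b+1)$ is optimal. Indeed, $B=0$ and $\Phi(A)=A^{[b+1]}/(b+1)$ give $D\le p^{b+1}$ and $f(K)-f(b)=1/(b+1)$.

The proof of Theorem 2 then has three steps.

1. We encode an ordered list of hidden directions in the support of the sample law, in a way that survives every lift and can be read privately.
2. By Theorem 4, the oracle can answer all calls of round $r$ accurately using only $b_r$ new directions from the list.
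3. The output is then nearly orthogonal to the directions that were never used.

## 5 Related Work and Open Problems

**Related Work.** The closest works are Jambulapati et al. (2024) and Düngler and Sanyal (2025), which follow the deflation analysis of Allen-Zhu and Li (2016). They study one reduction, which makes $k$ calls. We reuse their interlacing step. Jambulapati et al. also note that their bound is tight *for deflation* when the oracle tilts each answer, and our hard instance borrows this tilt. Düngler and Sanyal (2026) obtain optimal private rates in $d$ and $k$ with a block Oja method, which is not a reduction in the sense of Definition 3. Parallel deflation (Liao et al., 2025) relies on the iterative convergence of its solver, which our oracle does not provide. Simchowitz et al. (2018) prove PCA lower bounds for matrix–vector products, a different oracle.

Several of our ingredients are classical. Additive compounds are studied by Fiedler (1974), and $\Gamma$ is the one-particle density matrix of a fermionic state (Coleman, 1963). Our rounding is systematic sampling (Madow, 1949). Warmuth and Kuzmin (2008) use randomized rounding to projectors in online PCA. Revealing hidden directions round by round goes back to Nemirovski (1994).

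The proof of Theorem 3 combines the decomposition of Efron and Stein (1981) with a decay estimate in the spirit of Davis and Kahan (1970) and Combes and Thomas (1973). It was suggested by the recording of quantum queries (Zhandry, 2019). Bandeira et al. (2026) use operators on Fock spaces for a different purpose in matrix concentration, namely to strengthen noncommutative Khintchine inequalities.

**Open Problems.** Theorem 2 covers lifts applied sample by sample. Some such restriction is needed, because preprocessing that sees a whole batch could solve $k$-PCA by itself. We do not treat intermediate models, such as products of two samples or linear maps that are not positive. For stationary oracles, our bound allows only $O(\alpha^4d/\log(k+1))$ calls, and we do not know whether exponentially many can be allowed under condition (1). We have also not optimized the dependence on $\alpha$.

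## 6 Conclusion

A stochastic ePCA oracle can extract $b$ principal components in one call, and for fixed $b$ this requires dimension of order $d^b$. Below dimension of order $d^2$, neither lifts nor parallel calls improve on deflation. Reducing the number of rounds at moderate dimension therefore requires more from a 1-PCA algorithm than its energy guarantee, or more access to the data than a lift provides.

# Appendix

Appendix A collects standard tools. Appendix B analyzes Algorithm 1. Appendix C proves Theorems 3 and 4, and Appendix D uses them to prove the Main Theorem and its corollaries.

## A Preliminaries

### A.1 Mathematics Preliminaries

A *$K$-frame* in $\mathbb R^p$ is a $p\times K$ matrix with orthonormal columns.

**Lemma 1 (Concentration; Meckes, 2019, Theorem 5.17).** *Let $V$ be a uniformly random $K$-frame in $\mathbb R^p$, where $K<p$ and $p\ge4$. If $F$ is 2-Lipschitz for the Frobenius norm, then for all $t>0$,*
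$$\Pr[F(V)\ge\mathbb EF(V)+t]\le e^{-c_0pt^2}.$$
*The same bound holds for the lower tail.*

This is the concentration inequality for Haar measure on $SO(p)$, applied to a function of the first $K$ columns.

We use it together with two observations. First, frames satisfy $\|VV^\top-V'V'^\top\|_2\le2\|V-V'\|_F$. Second, if $\Phi$ is positive, applying it to $-\|S\|_2I\preceq S\preceq\|S\|_2I$ gives $\|\Phi(S)\|_2\le\|\Phi(I)\|_2\|S\|_2$. Hence, when $\Phi(I)\preceq I$, both $\lambda_{\max}(B+\Phi(VV^\top))$ and $u^\top\Phi(VV^\top)u$ are 2-Lipschitz in $V$, for any unit vector $u$.

### A.2 Differential Privacy Preliminaries

The *stability-based histogram* (Bun et al., 2016) is $(\varepsilon,\delta)$-DP on any universe. Given $m$ items, it outputs finitely many nonzero counts. With probability $1-\beta$, every count is accurate to within $O(\varepsilon^{-1}\log(2m/(\beta\delta)))$.

**Lemma 2.** *Let $N\ge1$ and $\theta,\beta,\varepsilon,\delta\in(0,1)$. There is an $(\varepsilon,\delta)$-DP algorithm that uses $\operatorname{poly}(D,N,1/\theta,1/\varepsilon,\log(1/(\beta\delta)))$ samples in $\mathbb S^D$. It outputs $\widehat M\in\mathbb S^D$ and either a multiset of $N$ matrices or $\bot$. If the law satisfies Assumption A and has mean $M$, then with probability at least $1-\beta$:*

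1. $\|\widehat M-M\|_2\le\theta\lambda_{\max}(M)$;
2. *if the law is uniform on a multiset of $N$ matrices, that multiset is output.*

*Proof.* Split the samples into three parts and apply one $(\varepsilon,\delta)$-DP mechanism to each. Privacy follows by parallel composition. Write $\tau=\operatorname{Tr}M\le D\lambda_{\max}(M)$. Every sample satisfies $\|A\|_F\le\operatorname{Tr}A\le2\tau$.

*Scale.* Average the traces of the first part in groups of 100. By Chebyshev's inequality, each average lies in $[\tau/2,3\tau/2]$ with probability at least $0.96$. Run the histogram with bins $(-\infty,0]$ and $[2^j,2^{j+1})$ for $j\in\mathbb Z$, and select the bin with the largest noisy count. At most three bins meet $[\tau/2,3\tau/2]$. With probability $1-\beta/3$, these bins hold 90% of the groups and one of them is selected. If the selected bin is $(-\infty,0]$, output $\widehat M=0$. Otherwise let $\hat\tau$ be its right endpoint, so that $\tau/2<\hat\tau\le3\tau$ on this event.

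*Mean.* Clip the second part to Frobenius norm $4\hat\tau$, and release its mean with the Gaussian mechanism. On the event above, no sample is clipped. By Hoeffding's inequality and Gaussian tail bounds, polynomially many samples make every entry accurate to within $\theta\tau/D^2$, with probability $1-\beta/3$. This gives the first claim.

*Support.* Run the histogram on the exact values in the third part, and round each frequency to the nearest multiple of $1/N$. Output the resulting multiset if it has $N$ elements, and $\bot$ otherwise. For a law as in the second claim, all frequencies are within $1/(3N)$ of the true probabilities with probability $1-\beta/3$, so the rounding is exact. ∎

## B Proof of Upper Bound

*Proof of Theorem 1.* Let $A$ have orthonormal eigenvectors $e_i$ with eigenvalues $a_i$. The wedge products $e_{i_1}\wedge\dots\wedge e_{i_{b'}}$ with $i_1<\dots<i_{b'}$ form an eigenbasis of $A^{[b']}$, with eigenvalues $a_{i_1}+\dots+a_{i_{b'}}$. Thus $A\mapsto A^{[b']}$ is linear and positive, and $\lambda_{\max}(A^{[b']})=\|A\|_{(b')}$ for $A\succeq0$. Each call therefore uses a lift, of dimension $\binom{d-t}{b'}\le\binom db$.

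**Privacy.** A sample is used in only one round, where it determines one input of $O$. Earlier rounds do not depend on it. Later rounds depend on it only through the answer to that call.

**Utility.** Condition on the past at the start of a round. For a unit vector $x$, the eigenvalues of $(xx^\top)^{[b']}$ lie in $\{0,1\}$, so $0\le x^\top\Gamma x\le1$. Also $I^{[b']}=b'I$, so $\operatorname{Tr}\Gamma=b'$. Hence the intervals $I_i$ have length at most one and fill $[0,b')$. Exactly $b'$ indices are selected, and index $i$ is selected with probability $\gamma_i$. Given $\psi$, the expected energy added in this round is
$$\langle\Gamma,Y^\top\Sigma Y\rangle=\psi^\top(Y^\top\Sigma Y)^{[b']}\psi\ \ge0 .$$
With probability $1-\beta$, this is at least $(1-\zeta^2)\|Y^\top\Sigma Y\|_{(b')}$. Cauchy interlacing gives $\|Y^\top\Sigma Y\|_{(b')}\ge\lambda_{t+1}+\dots+\lambda_{t+b'}$. Summing over the rounds, with $T=\min\{k,Rb\}$, we obtain
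$$\mathbb E\langle UU^\top,\Sigma\rangle\ge(1-\beta)(1-\zeta^2)\|\Sigma\|_{(T)}\ge(1-\beta)(1-\zeta^2)\frac Tk\|\Sigma\|_{(k)} .\qquad∎$$

## C Matrix Concentration

### C.1 Proof of Theorem 3

Realize $X_j=X_j(\omega_j)$ on a finite product probability space $\Omega$, and let $\mathcal H=L^2(\Omega;\mathbb R^D)$. Random matrices act on $\mathcal H$ by pointwise multiplication. Write $M=B+\sum_jX_j$.

Let $E_j$ be the orthogonal projection that averages over $\omega_j$, and let $F_j=I-E_j$. The ranges $\mathcal H_S$ of the projections $\prod_{j\in S}F_j\prod_{j\notin S}E_j$, for $S\subseteq[q]$, decompose $\mathcal H$ orthogonally. We call $|S|$ the *level* of $\mathcal H_S$. Let $\Lambda_\ell$ be the projection onto levels at most $\ell$. Level zero consists of the constant functions.

**(i) Tridiagonal form.** Expanding $X_j=(E_j+F_j)X_j(E_j+F_j)$ gives
$$M=B+H_1+H_0+G+G^*,$$
where
$$H_1=\sum_jF_jX_jF_j,\qquad H_0=\sum_jE_jX_jE_j,\qquad G=\sum_jF_jX_jE_j .$$
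The operator $X_j$ commutes with $E_i$ for $i\ne j$. Hence $B$, $H_1$ and $H_0$ preserve every $\mathcal H_S$, while $G$ raises the level by one.

For $\phi\in\mathcal H_S$, we have $\langle\phi,H_1\phi\rangle=\langle\phi,\sum_{j\in S}X_j\phi\rangle$. It follows that $H_1\preceq I$, and that $B+H_1\preceq zI$ on levels less than $s$. Since $E_jX_jE_j=(\mathbb EX_j)E_j\preceq\mathbb EX_j$, we also have $H_0\preceq\mu I$. By Cauchy–Schwarz,
$$|\langle\chi,G\phi\rangle|=\Big|\sum_j\langle X_j^{1/2}F_j\chi,\,X_j^{1/2}E_j\phi\rangle\Big|\le\langle\chi,H_1\chi\rangle^{1/2}\langle\phi,H_0\phi\rangle^{1/2},$$
so $\|G\|\le\sqrt\mu$. Because $\mu\le\sqrt\mu$, every unit vector $y$ in the range of $\Lambda_{s-1}$ satisfies
$$\langle y,My\rangle\le z+3\sqrt\mu.\tag{2}$$

**(ii) Decay across levels.** Let $\Pi$ be the spectral projection of $M$ onto $[z+3\sqrt\mu+t,\infty)$, and put $a_\ell=\|\Lambda_\ell\Pi\|$. We claim that
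$$t\,a_\ell\le\sqrt\mu\,a_{\ell+1}\qquad\text{for }0\le\ell<s.\tag{3}$$
We may assume $a_\ell>0$. Take a top singular pair of $\Lambda_\ell\Pi$. This gives unit vectors $x\in\operatorname{Im}\Pi$ and $y\in\operatorname{Im}\Lambda_\ell$ with $\Lambda_\ell x=a_\ell y$ and $\Pi y=a_\ell x$. Since $Mx\in\operatorname{Im}\Pi$,
$$\langle y,Mx\rangle=\langle\Pi y,Mx\rangle=a_\ell\langle x,Mx\rangle\ge a_\ell(z+3\sqrt\mu+t).$$
On the other hand, the tridiagonal form and (2) give
$$\langle y,Mx\rangle=\langle y,M\Lambda_\ell x\rangle+\langle y,G^*(\Lambda_{\ell+1}-\Lambda_\ell)x\rangle\le a_\ell(z+3\sqrt\mu)+\sqrt\mu\,a_{\ell+1}.$$
This proves (3). As $a_s\le1$, we conclude that $a_0\le(\sqrt\mu/t)^s$.

**(iii) The tail bound.** The operator $\Pi$ is multiplication by the corresponding spectral projector $\Pi(\omega)$ of the matrix $M(\omega)$. View the standard basis vectors $e_1,\dots,e_D$ as constant functions. Then
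$$\Pr[\Pi(\omega)\ne0]\le\mathbb E\operatorname{Tr}\Pi(\omega)=\sum_{i=1}^D\|\Pi e_i\|_{\mathcal H}^2\le Da_0^2\le D(\mu/t^2)^s .\qquad∎$$

### C.2 Proof of Theorem 4

By positivity, $f$ is nondecreasing. We first show that for every integer $1\le s\le p/4$,
$$f(2s-1)\le f(s-1)+10\sqrt{sD^{1/s}/p}+C\sqrt{s\log(ep/s)/p}.\tag{4}$$

Let $o_1,\dots,o_p$ be the columns of a Haar matrix in $SO(p)$. Fix $2s-1$ disjoint subsets of $[p]$, each of size $\nu=\lfloor p/(2s-1)\rfloor\ge p/(4s)$. Independently choose a uniform index $i_j$ from the $j$-th subset, and put
$$X_j=\Phi(o_{i_j}o_{i_j}^\top),\qquad \lambda=\lambda_{\max}\Big(B+\sum_jX_j\Big),$$
$$z=\max_{S\subseteq[p],\,|S|=s-1}\lambda_{\max}\Big(B+\Phi\Big(\sum_{i\in S}o_io_i^\top\Big)\Big).$$
We consider three events.

- There are at most $(ep/s)^s$ sets $S$ in the definition of $z$. By Lemma 1 and a union bound, $z\le f(s-1)+C\sqrt{s\log(ep/s)/p}$ with probability at least $7/8$.
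- The selected columns form a uniform frame. By Lemma 1, $\lambda\ge f(2s-1)-C/\sqrt p$ with probability at least $7/8$.
- Conditionally on the basis, the $X_j$ are independent, $\sum_jX_j\preceq\Phi(I)\preceq I$, and $\sum_j\mathbb EX_j\preceq I/\nu$. By positivity, the subsum hypothesis of Theorem 3 holds with this $z$. Apply the theorem with $\mu=4s/p$ and $t=\sqrt\mu\,(2D)^{1/(2s)}$. It gives $\lambda\le z+10\sqrt{sD^{1/s}/p}$ with probability at least $1/2$.

The three events have a common point, which proves (4).

Now put $s_i=2^i(b+1)$, and let $J$ be the largest index with $s_J\le K$. Then $2s_J-1\ge K$. Summing (4) over $s_0,\dots,s_J$ therefore bounds $f(K)-f(b)$, and it remains to add up the errors.

The function $s\log(ep/s)$ is increasing on $[1,p]$. Its value at $s_{J-j}$ is at most $2^{-j}(1+j)K\log(ep/K)$. So the logarithmic terms sum to $O(\sqrt{K\log(ep/K)/p})$.

For the other terms, let $x=D^{1/s_0}\ge1$, so that $D^{1/s_i}=x^{2^{-i}}$. We split $\sum_i\sqrt{s_iD^{1/s_i}}$ into three parts.

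- The term $i=0$ equals $\sqrt{s_0x}$.
- The terms with $i\ge1$ and $2^i\le\log x$ sum to at most $4\sqrt{s_0\log x}\;x^{1/4}\le4\sqrt{s_0x}$, since $\log x\le\sqrt x$.
- The remaining terms have $x^{2^{-i}}\le e$, so they sum to at most $4\sqrt{eK}$.

Dividing by $\sqrt p$ gives the stated bound. ∎

## D Proof of Main Theorem

Set
$$\sigma^2=\frac\alpha4,\quad \rho=1-\zeta^2+\frac\alpha4,\quad \theta=\frac{\alpha}{32},\quad \eta=\frac{\alpha^2}{128},\quad a=\frac{\sigma^2}{2},\quad N=2k+4 .$$
Note that $0<\rho<1$. Let $T_r=b_1+\dots+b_r$ and $T_0=0$.

The hypotheses give $k\le L\le cd$ and $L\ge\log(ed)$. We take $c$ small enough that
$$k\le\frac{\alpha d}{16},\qquad 4k\le L,\qquad e^{-c_0\eta^2d/2}\le e^{-10L},\qquad 4C\sqrt{L/d}\le\eta,\tag{5}$$
where $C$ is the constant of Theorem 4.

### D.1 The hard instance

Let $(V,W)=(v_1,\dots,v_k,w_1,\dots,w_k)$ be a uniform $2k$-frame in $\mathbb R^d$. Define
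$$Z=\sqrt\rho\,V+\sqrt{1-\rho}\,W,\qquad\Sigma=\sigma^2I+ZZ^\top,\qquad\Sigma_t=\sigma^2I+\sum_{j\le t}v_jv_j^\top\quad(0\le t\le k).$$
The matrix $Z$ is a $k$-frame inside the span of $(V,W)$. Hence
$$\Sigma\preceq\Sigma^+:=\sigma^2I+VV^\top+WW^\top.\tag{6}$$
Since $a\Sigma_k\preceq\sigma^2I\preceq\Sigma$, the following $N$ matrices form a chain:
$$0\preceq a\Sigma_0\preceq\dots\preceq a\Sigma_k\preceq2\Sigma-a\Sigma_k\preceq\dots\preceq2\Sigma-a\Sigma_0\preceq2\Sigma.\tag{7}$$
The samples are uniform on this chain. Their law has mean $\Sigma$ and satisfies Assumption A.

For a lift $B+\Phi$, write
$$M=B+\Phi(\Sigma),\qquad M_t=B+\Phi(\Sigma_t).$$
Let $u_t$ be a top unit eigenvector of $M_t$, chosen by a fixed measurable rule. For a given lift, $u_t$ depends only on $v_1,\dots,v_t$.

### D.2 The oracle

> **Algorithm 2: LazyOracle**
>
> **Input:** a batch of matrices, and optionally the round number $r$.
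>
> 1. Run the algorithm of Lemma 2 to obtain $\widehat M$ and possibly a multiset. If there is no multiset, go to step 4.
> 2. Sort the multiset by increasing trace as $C_0,\dots,C_{N-1}$. For $0\le t\le k$, let $\hat u_t$ be the top eigenvector of $C_0+(C_{t+1}-C_0)/a$, chosen by the fixed rule.
> 3. Test $\hat u_{T_r}$ if $r$ is given. In the stationary version, test $\hat u_0,\dots,\hat u_k$ in order. Return the first tested vector $u$ with $u^\top\widehat Mu\ge(1-\zeta^2+2\theta)\lambda_{\max}(\widehat M)$.
> 4. If nothing has been returned, return a top eigenvector of $\widehat M$.

Call a run *sound* if the conclusions of Lemma 2 hold.

**Lemma 3.** *Algorithm 2 is an $(\varepsilon,\delta)$-DP $(\zeta,\beta)$-oracle. In a sound run on a lift of the hard instance, $\hat u_t=u_t$ for all $t$, and every unit vector $u$ with*
$$u^\top Mu\ge(1-\zeta^2+4\theta)\lambda_{\max}(M)\tag{8}$$
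*passes the test.*

*Proof.* Privacy follows by post-processing. Consider a sound run on any law satisfying Assumption A, with mean $M$. Write $\lambda=\lambda_{\max}(M)$ and $\kappa=1-\zeta^2+2\theta\le1$. A top eigenvector of $\widehat M$ satisfies the test inequality, so the output $u$ always does. Therefore
$$u^\top Mu\ge\kappa(1-\theta)\lambda-\theta\lambda\ge(1-\zeta^2)\lambda .$$
Conversely, (8) implies
$$u^\top\widehat Mu\ge(\kappa+\theta)\lambda\ge\kappa(1+\theta)\lambda\ge\kappa\lambda_{\max}(\widehat M).$$

A lift preserves the order in (7), and comparable matrices with equal traces are equal. Sorting therefore gives $C_0=B$ and $C_{t+1}=B+a\Phi(\Sigma_t)$. The matrix in step 2 is thus $M_t$. ∎

### D.3 One round reveals few directions

**Lemma 4.** *Consider a lift of dimension at most $D_r$ that is a function of $v_1,\dots,v_{T_{r-1}}$. Then $u_{T_r}$ satisfies (8) with probability at least $1-3e^{-10L}$.*

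*Proof.* Write $T=T_{r-1}$, $b=b_r$ and $u=u_{T+b}$. Condition on $v_1,\dots,v_T$, which fixes the lift. If $\Phi(I)=0$, then $\Phi=0$, so $u$ is an exact top eigenvector of $M$. Otherwise, rescale $B$ and $\Phi$ in the analysis so that $\|\Phi(I)\|_2=1$. Since $M\succeq\sigma^2\Phi(I)$,
$$\lambda_{\max}(M)\ge\sigma^2.\tag{9}$$

The remaining $K=2k-T$ vectors form a uniform frame in the orthogonal complement of $v_1,\dots,v_T$. This complement has dimension $p=d-T\ge d/2$, and we let $Y$ be an orthonormal basis of it. We have $b<K\le p/4$.

Apply Theorem 4 with offset $M_T$ and map $S\mapsto\Phi(YSY^\top)$. In its notation,
$$f(b)=\mathbb E\lambda_{\max}(M_{T+b}),\qquad f(K)=\mathbb E\lambda_{\max}(B+\Phi(\Sigma^+)).$$
Condition (1) gives $(b+1)D_r^{1/(b+1)}\le L$, and also $K\log(ep/K)\le2L$. By (5), $f(K)-f(b)\le4C\sqrt{L/d}\le\eta$. Two applications of Lemma 1 and inequality (6) now show that, except with probability $2e^{-10L}$,
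$$\lambda_{\max}(M)\le\lambda_{\max}(B+\Phi(\Sigma^+))\le\lambda_{\max}(M_{T+b})+3\eta.\tag{10}$$

Next condition on all of $V$, which fixes $u$. The cross terms of $ZZ^\top$ have mean zero, so $\mathbb E[\Sigma\mid V]\succeq\rho\Sigma_{T+b}$. Since $B\succeq0$ and $\Phi$ is positive,
$$\mathbb E[u^\top Mu\mid V]\ge\rho\,u^\top M_{T+b}u=\rho\lambda_{\max}(M_{T+b}).$$
The quantity $u^\top Mu$ is 2-Lipschitz in $W$, which is a uniform $k$-frame in a space of dimension $d-k$. By Lemma 1, except with probability $e^{-10L}$,
$$u^\top Mu\ge\rho\lambda_{\max}(M_{T+b})-\eta .$$
Combining this with (10) and (9) gives
$$u^\top Mu\ge\rho\lambda_{\max}(M)-4\eta\ge\Big(\rho-\frac{4\eta}{\sigma^2}\Big)\lambda_{\max}(M)=\Big(1-\zeta^2+\frac\alpha8\Big)\lambda_{\max}(M).$$
This is (8), because $4\theta=\alpha/8$. ∎

**Lemma 5.** *Let $T\le k$, and let $U$ be a $k$-frame that is a function of $v_1,\dots,v_T$. With probability at least $1-e^{-10L}$,*
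$$\frac{\langle UU^\top,\Sigma\rangle}{\|\Sigma\|_{(k)}}\le(1-\zeta^2)\frac Tk+\frac{3\alpha}4.\tag{11}$$

*Proof.* Condition on $v_1,\dots,v_T$. Each remaining column of $(V,W)$ is uniform on the unit sphere of their orthogonal complement, and cross terms have mean zero. Hence
$$\mathbb E[ZZ^\top\mid v_1,\dots,v_T]\preceq\rho\sum_{j\le T}v_jv_j^\top+\frac{k}{d-T}I .$$
So $F=\langle UU^\top,ZZ^\top\rangle/k$ has conditional mean at most $\rho T/k+2k/d$. It is 2-Lipschitz in the remaining frame, because $|\langle UU^\top,S\rangle|\le k\|S\|_2$. By Lemma 1 and (5), with the stated probability,
$$F\le\rho\frac Tk+\frac\alpha8+\eta\le(1-\zeta^2)\frac Tk+\frac\alpha2 .$$
Since $\|\Sigma\|_{(k)}\ge k$, the left side of (11) is at most $\sigma^2+F$. ∎

### D.4 Proof of Theorem 2

Fix the coins of the reduction, and number its calls round by round. The index that the stationary oracle selects can depend on hidden directions. We handle this with a union bound over all possible selections.

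For $h\in\{0,\dots,k\}^Q$, define a *simulated run* in which the $i$-th call, if it is made in round $r$, receives the answer $u_{\min\{h_i,T_r\}}$ for its lift. By induction on $r$, the lifts of round $r$ in this run are functions of $v_1,\dots,v_{T_{r-1}}$. The output is a function of $v_1,\dots,v_{T_R}$.

For the oracle that is told the round, let $\mathcal I=\{(k,\dots,k)\}$. For the stationary oracle, let $\mathcal I=\{0,\dots,k\}^Q$. In both cases the hypotheses give $|\mathcal I|\le e^L$.

Let $\mathcal E$ be the event that the following holds in every simulated run with $h\in\mathcal I$: for each call of each round $r$, the vector $u_{T_r}$ satisfies (8), and the output satisfies (11) with $T=T_R$. By Lemmas 4 and 5,
$$\Pr[\mathcal E^c]\le e^L(3Q+1)e^{-10L}\le e^{-L}\le\frac1d\le\frac\alpha8 .$$

In the real run, given the frame and the earlier rounds, each call receives i.i.d. samples from a lift of the hard law. All calls are therefore sound, except with probability $Q\beta\le\alpha/8$.

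Suppose that all calls are sound and that $\mathcal E$ holds. We show by induction that the real run is one of the simulated runs. Assume its first $i-1$ answers agree with the simulated run for some $h\in\mathcal I$. Then the $i$-th call, made in some round $r$, uses the same lift in both runs. By $\mathcal E$ and Lemma 3, the vector $u_{T_r}$ passes the test. The oracle that is told the round returns this vector. The stationary oracle returns $u_t$ for some $t\le T_r$, and we replace $h_i$ by $t$. In either case the agreement extends to $i$ answers.

Thus the real output satisfies (11) with probability at least $1-\alpha/4$. The energy fraction never exceeds one, so its expectation is at most $(1-\zeta^2)T_R/k+\alpha$. This remains true after averaging over the coins of the reduction. Some fixed frame $(V,W)$ then gives a law for which the same bound holds. ∎

### D.5 Proofs of the corollaries

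*Proof of Corollary 1.* Both upper bounds follow from Theorem 1. For the lower bounds, note that $\beta$ can be arbitrarily small in Theorem 2. A reduction is therefore not lossless if the bound of that theorem is strictly less than $1-\zeta^2$.

For part 1, take $\alpha=\min\{\zeta^2,(1-\zeta^2)/(2k)\}$ and $b_r=b$. If $R<\lceil k/b\rceil$, then $Rb\le k-1$. For small $c'$ and large $d$, the hypotheses of Theorem 2 hold, and the value is at most $(1-\zeta^2)(1-\frac1{2k})$.

For part 2, the case $b=k$ is trivial, so assume $b<k$. Take $\alpha=\min\{\zeta^2,(1-\zeta^2)/4\}$. For small $c'$, we have $c'd\le L$, $k\log(ed/k)\le L$ and $4edk\le L^2$. Then
$$D<\binom d{b+1}\le\Big(\frac{ed}{b+1}\Big)^{b+1}\le\Big(\frac{L}{2b+2}\Big)^{2b+2},$$
so (1) holds with $b_r=2b+1\le3b$. If $R<k/(6b)$, then $\sum_rb_r\le k/2$, and the value is at most $\frac34(1-\zeta^2)$. ∎

*Proof of Corollary 2.* Suppose that $\sum_rD_r<(\varphi-\alpha)kL$. By (5), each $D_r$ is at most $kL\le(L/2)^2$. Condition (1) therefore holds with $b_r=0$ when $D_r\le L$, and with $b_r=1$ otherwise. These choices satisfy $\sum_rb_r\le\sum_rD_r/L<(\varphi-\alpha)k$. Theorem 2 then gives a private oracle with which the value is less than $\varphi$, a contradiction. ∎
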